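# In High Dimension, Ridge Regression Cannot Continuously Compress a Short History

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact cumulative learning with a convex polynomial residual loss of degree $D$ in $d$ features is known to need $r=\binom{d+D}{D}-1$ continuous state coordinates when histories have unrestricted length. We refine this to a law at a given length $N$. For $D\ne2$, the minimum is exactly $\min\{N(d+1),r\}$ for all $N$ and $d$. Fixing the current predictor anywhere except at the regularizer's minimizer removes exactly $d$ of these coordinates. Squared loss is harder, because its evidence has $\binom N2$ fewer degrees of freedom than the data when $N\le d$. We prove that, for $d\ge10N^2$, a continuous encoder nevertheless cannot save even one coordinate. In this range, with $N\ge2$ and unit ridge penalty, saving one coordinate on well-conditioned zero-label histories forces a worst-case prediction error above $1/300$ after one update. The proof uses equivariant K-theory. For squared loss with $\sqrt{d/10}<N<d$ we give bounds, and the exact value is left open.

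## 1. When can a learner begin to discard its data?

A learner that must respond correctly to its next observation needs more than its current predictor. Jenkinson Alvarez (2026) determined how much more for smooth convex residual losses. A continuous state of length-independent dimension exists only for polynomial losses, and degree $D$ costs

$$r_D(d)=\binom{d+D}{D}-1$$

coordinates, of which $r_D(d)-d$ are still needed at a fixed predictor.

That budget covers all lengths at once. After $N$ observations there are two evident exact states: the $N(d+1)$ raw numbers and the $r_D(d)$ coefficients of the accumulated loss. *Can a continuous state be smaller than both?*

Ridge regression seems to say yes. Rotating the $N$ rows of its data matrix changes no future prediction, so $\binom N2$ parameters of a generic short history are irrelevant. Our central result is that, when $d\ge10N^2$, none of them can be removed continuously. A dimension count cannot show this, since the lower bound exceeds the dimension of the evidence being stored.

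We also answer the question at every length for every convex polynomial loss that is not quadratic. Throughout, an *encoder* is a continuous map from histories of a fixed length into $\mathbb R^m$. It is *exact* if some decoder, which need not be continuous, recovers the updated predictor from the state and any one new observation. An encoder may give different states to equivalent histories. This is the model of Jenkinson Alvarez (2026).

## 2. Ridge regression: a redundancy that no continuous state can use

Write a history as $Z=[X\;Y]$, with features $X\in\mathbb R^{N\times d}$ and labels $Y\in\mathbb R^{N\times p}$. For $\lambda>0$, the ridge predictor is $W=Y^\top X(\lambda I+X^\top X)^{-1}$. An encoder is exact precisely when its state determines the evidence

$$E(Z)=X^\top Z=[X^\top X\;\;X^\top Y].$$

**Theorem 1 (Short ridge histories are incompressible).** *Let $N\ge2$, $d\ge10N^2$ and $1\le p\le d$.*

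1. *The minimum dimension of an exact encoder is $N(d+p)$.*
2. *On zero-label histories, the minimum is $Nd$.*
3. *Let $\lambda=p=1$, and consider only zero-label histories for which all $N$ singular values of $X$ lie in $[3/4,5/4]$. For every encoder with $m<Nd$ and every decoder, there are such a history and a unit vector $k$ for which, after appending $(k,1)$, the prediction at $k$ has error greater than $1/300$.*

Raw storage attains the first two counts. In the third, the best worst-case error stays above an absolute constant through dimension $Nd-1$ and is zero at dimension $Nd$.

**The obstruction is global.** A QR factorization of $Z$ has an upper trapezoidal factor with $N(d+p)-\binom N2$ entries, and this factor determines $E(Z)$. Near any history with independent feature rows, the factor can be chosen continuously after a column permutation. Theorem 1 shows that no encoder defined on the whole family keeps any part of this local saving. Part 3 shows that nearly singular data are not the cause.

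Appendix A deduces Theorem 1 from the collision theorem of Section 4.

## 3. How much does a polynomial loss need at length $N$?

Let $R$ be smooth and strongly convex on $\mathbb R^d$, and let $\rho$ be a convex polynomial of degree $D\ge1$. Thus $D=1$ or $D$ is even. For $h=((x_i,y_i))_{i=1}^N\in(\mathbb R^{d+1})^N$, put

$$F_h(w)=R(w)+\sum_{i=1}^N\rho(x_i^\top w-y_i),\qquad w_h=\arg\min_wF_h(w).$$

Let $m(N)$ be the minimum dimension of an exact encoder at length $N\ge1$.

**Theorem 2 (Polynomial memory at finite length).** *If $D\ne2$, then for all $N$ and $d$,*

$$m(N)=\min\{N(d+1),\,r_D(d)\}.\tag{1}$$

*If $D=2$, then (1) holds whenever $N\ge d$ or $d\ge10N^2$. For $D=2$ and any $N<d$,*

$$N(d+1)-\binom N2+\binom j2\;\le\;m(N)\;\le\;\min\{N(d+1),\,r_2(d)-1\},\tag{2}$$

*where $j=1$, or $j$ is any integer with $2\le j\le N$ and $10j^2\le d-N+j$.*

A buffer of $N$ observations and an additive coefficient vector are both continuous recurrent states. So, wherever (1) holds, it is also the minimum dimension of a recurrent state that is exact at all lengths up to $N$.

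The theorem locates the first length at which the full budget $r_D(d)$ is necessary. It is $\lceil r_D(d)/(d+1)\rceil$ for $D\ne2$, and $d$ for $D=2$. The general lower bound of Jenkinson Alvarez (2026) uses $r_D(d)$ observations.

**The exceptional quartics leave no trace.** For $D\ge4$, the leading term of the loss gives a sum of $N$ powers of linear forms. The Alexander–Hirschowitz theorem computes the dimension of such sums and has three defective quartic cases. In each of them the sums have codimension one. A learner ignores the constant term of its objective, and removing that coordinate removes the defect.

**Theorem 3 (Memory at a fixed predictor).** *Suppose $D\ne2$ or $N\ge d$, and let $w_0\ne\arg\min R$. On the length-$N$ histories with $w_h=w_0$, the minimum dimension of an exact encoder is*

$$\min\{N(d+1),\,r_D(d)\}-d.$$

The condition on $w_0$ cannot be dropped. For $\rho(t)=t^4$, $N=1$ and $w_0=\arg\min R$, every observation $(x,x^\top w_0)$ has optimum $w_0$. These histories need $d$ coordinates, whereas the formula gives one. Appendix B proves Theorems 2 and 3.

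| Computation | Range | Exact state | At identical predictions |
|---|---|---|---|
| Ridge, $p\le d$ outputs | $N\ge2,\ d\ge10N^2$ | $N(d+p)$ | $Nd$ at zero labels |
| Convex polynomial, degree $D$ | $D\ne2$ or $N\ge d$ | $\min\{N(d+1),r_D(d)\}$ | $d$ fewer, at $w_0\ne\arg\min R$ |

## 4. Three rotated histories force a collision

Write $\|\cdot\|$ for the operator norm, and let

$$\mathcal Z=\bigl\{[X\;Y]:\ \text{all $N$ singular values of $X$ lie in }[\tfrac34,\tfrac54],\ \ \|Y\|\le\tfrac14\bigr\}.$$

We allow $p=0$, meaning that $Y$ is absent. The auxiliary parameter $u$ below is used only for (2).

**Theorem 4 (Collision theorem).** *Let $N\ge2$, $d\ge10N^2$, $0\le p\le d$ and $q\ge0$. If $f:\mathbb R^q\times\mathcal Z\to\mathbb R^m$ is continuous and $m<q+N(d+p)$, then there are two inputs with*

$$f(u,Z)=f(u',Z'),\qquad \max\{|u-u'|,\ \|E(Z)-E(Z')\|\}\ge\tfrac3{16}.$$

**The test compares three histories at once.** Take three rotated copies of one history and perturb them so that their evidence differs. An encoder without collisions cannot give all three the same state. With $\omega=e^{2\pi\mathrm i/3}$, the sum $\sum_i\omega^if(u_i,Z_i)$ is therefore nonzero. It is also equivariant under cyclic permutation of the histories, whether or not $f$ has any symmetry.

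**The fixed points of the cyclic action price the redundancy.** The triples of rotations, modulo a common rotation, form an almost complex manifold of complex dimension $\binom N2$. Its fixed points are the solutions of $k^3=I$ in $SO(N)$. The test defines a K-theory class, and an Adams operation shows that this class nearly vanishes at the fixed points $k\ne I$. Its value at $I$ must then be divisible by $(1-\omega)^{\binom N2}$. An encoder that saves one coordinate produces one factor too few. Appendix C gives the complete proof.

## 5. Relationship to earlier work

**The model and the unrestricted-length counts are prior work.** Jenkinson Alvarez (2026, Theorems 1–3) proves that one continuation identifies the accumulated gradient, and obtains $r_D(d)$, $r_D(d)-d$ and the ridge count $dp+d(d+1)/2$. Those lower bounds apply invariance of domain to pairwise distinguishable histories. For ridge at length $N\le d$, that method can give at most $N(d+p)-\binom N2$. Fixed-length counts for softmax attention appear in the same paper, and He and Yu (2026) study exact dimensions and continuous widths of attention states. Theorem 1(3) is a width bound in the spirit of DeVore, Howard and Micchelli (1989), with continuity required in the data rather than in the evidence.

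**Nonembedding theorems concern invariant encoders.** Topological lower bounds for measuring low-rank positive matrices are known in quantum tomography (Heinosaari, Mazzarella and Wolf, 2013; Kech, Vrana and Wolf, 2015). There the measurement is a function of the positive matrix itself. Our encoder sees a factor $X$ of $X^\top X$ and may depend on that factor, so those arguments do not apply directly.

**The tools are classical.** Cyclic coincidence tests belong to the Borsuk–Ulam tradition (Munkholm, 1969). Obstructions from Adams operations go back to Adams (1962), and restriction to fixed points follows Segal (1968). The Alexander–Hirschowitz theorem has been used for the closely related dimension count of shallow polynomial networks (Kileel, Trager and Bruna, 2019). The main new ingredient here is the test family of Appendix C and the divisibility estimate on it.

**Scope.** The results count continuous real coordinates and give no lower bound on bits. For squared loss we have not determined $m(N)$ throughout $\sqrt{d/10}<N<d$. The upper bound in (2) shows that (1) fails in part of this range. We do not know whether the condition $d\ge10N^2$ can be replaced by one linear in $N$.

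**Conclusion.** For convex polynomial losses other than quadratics, the better of raw storage and coefficient storage is optimal at every length. For short histories in high dimension the same holds for ridge regression, although its evidence has strictly smaller dimension than either state.

## Appendix A. Ridge regression: proof of Theorem 1

We first recall the identification argument of Jenkinson Alvarez (2026). Put $C=\lambda I+X^\top X$ and $P=C^{-1}$. Appending $(k,y)$ gives

$$W^+=W+(y-Wk)\frac{k^\top P}{1+k^\top Pk}.$$

Suppose two histories respond identically to every observation. Taking $k=0$ shows that they share $W$. Taking $y=Wk+e_1$ shows that they share $\phi=Pk/(1+k^\top Pk)$, and hence $Pk=\phi/(1-k^\top\phi)$. So they share $C$ and $WC$, and therefore $E(Z)$. Conversely, $E(Z)$ determines every update.

Parts 1 and 2 now follow from Theorem 4 with $q=0$, taking $p=0$ for part 2. Raw storage gives the upper bounds.

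For part 3, Theorem 4 with $p=q=0$ gives two histories with equal states and $\|C-C'\|\ge3/16$. Both $\|C\|$ and $\|C'\|$ are at most $41/16$. Since $C-C'=C(P'-P)C'$,

$$\|P-P'\|\ge\frac3{16}\Bigl(\frac{16}{41}\Bigr)^2=\frac{48}{1681}.$$

Choose a unit vector $k$ such that $a=k^\top Pk$ and $a'=k^\top P'k$ differ by $\|P-P'\|$. Both lie in $(0,1]$. After appending $(k,1)$, the predictions at $k$ are $a/(1+a)$ and $a'/(1+a')$, which differ by at least $|a-a'|/4$. The decoder gives the same answer for both histories, so one error is at least $6/1681>1/300$. ∎

## Appendix B. Polynomial losses: complete proofs

Write $r=r_D(d)$ and $\mu=\min\{N(d+1),r\}$. Let $\Phi(h)\in\mathbb R^r$ list the nonconstant coefficients of $w\mapsto\sum_i\rho(x_i^\top w-y_i)$.

By Theorem 2 of Jenkinson Alvarez (2026), two histories have the same optimum after every single new observation exactly when their gradient functions agree. Indeed, choose $t_0$ with $\rho'(t_0)\ne0$. For any $w$, the observation $x=-\nabla F_h(w)/\rho'(t_0)$, $y=x^\top w-t_0$ moves the optimum of $h$ to $w$. It does the same for $h'$ only if $\nabla F_{h'}(w)=\nabla F_h(w)$.

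Thus an encoder is exact if and only if its state determines $\Phi$, and $m(N)\le\mu$. If $\Phi$ is injective on a manifold of histories, so is every exact encoder. Invariance of domain then bounds $m$ below by the dimension of that manifold.

### B.1 The rank of the coefficient map

We use the Alexander–Hirschowitz theorem in the following form (Brambilla and Ottaviani, 2008, Theorems 1.1–1.2 and Section 3). Let $D\ge4$, and let $l_1,\dots,l_N$ be general linear forms in $d+1$ variables. Then

$$\mathcal T=\sum_i l_i^{D-1}\cdot\{\text{linear forms}\}$$

has dimension $\min\{N(d+1),r+1\}$, unless $(D,d,N)$ is $(4,2,5)$, $(4,3,9)$ or $(4,4,14)$. In these three cases its dimension is $r$. Real points are Zariski dense, so the $l_i$ may be taken real.

**Lemma 5.** *If $D\ne2$ or $N\ge d$, the derivative of $\Phi$ has rank $\mu$ on a dense open set.*

*Proof.* The map $\Phi$ is polynomial, so one point of rank $\mu$ suffices.

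For $D=1$, $\Phi$ is a nonzero multiple of $\sum_ix_i$. For $D=2$, a shift of the labels and a linear change of coefficients identify $\Phi$ with $(X^\top X,X^\top y)$. When $N\ge d$, its derivative is onto at $X=\binom{I_d}{0}$.

Let $D\ge4$, and first take $\rho(t)=t^D$. Homogenize by $l_i=x_i^\top w-y_iw_{d+1}$. The image of the derivative of $\Phi$ is the image of $\mathcal T$ modulo $\mathbb Rw_{d+1}^D$. Choose general $l_i$, so that $\dim\mathcal T\ge\mu$.

If $\mathcal T$ contains all forms of degree $D$, the rank is $r=\mu$. Otherwise some real linear form $l$ has $l^D\notin\mathcal T$, because $D$th powers span all forms of degree $D$. Apply to all the $l_i$ an invertible change of variables taking $l$ to $w_{d+1}$. At the resulting history, $\mathcal T$ injects into the quotient, so the rank is again $\mu$.

Finally, let $\rho$ have leading coefficient $c$. The polynomial maps $h\mapsto s^{-D}\Phi_\rho(sh)$ converge coefficientwise to $c\,\Phi_{t^D}$ as $s\to\infty$. A nonzero Jacobian minor of the limit stays nonzero for large $s$. ∎

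### B.2 Proof of Theorem 2

At a point of rank $\mu$, the map $\Phi$ is injective on some $\mu$-dimensional submanifold. Lemma 5 therefore proves (1) when $D\ne2$ or $N\ge d$.

Let $D=2$ and $N<d$, and identify $\Phi$ with $E$ as above. The smallest eigenvalue of $X^\top X$ is zero, so this matrix is determined by its traceless part. Storing that part and $X^\top y$ uses $r-1$ coordinates. This proves the upper bound in (2).

For the lower bound, put $n=d+1$ and $t=N-j$. Consider the histories

$$Z=\begin{pmatrix}A&A'\\0&Z_1\end{pmatrix},$$

where $A$ is $t\times t$ upper triangular with positive diagonal, $A'\in\mathbb R^{t\times(n-t)}$, and $Z_1$ has $j$ rows, $d-t$ features and one label. The pairs $(A,A')$ form a space homeomorphic to $\mathbb R^q$, where $q=tn-\binom t2$.

The evidence $E(Z)$ determines $A$ from $A^\top A$, then $A'$ from $A^\top A'$, and then $E(Z_1)$. For $j\ge2$, Theorem 4 with $j$ rows and $d-t\ge10j^2$ features gives

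$$m(N)\ge q+j(n-t)=Nn-\binom N2+\binom j2.$$

For $j=1$, restrict the first entry of $Z_1$ to be positive. Then $E$ is injective on the family, and invariance of domain gives the same inequality. Taking $j=N$ proves (1) when $d\ge10N^2$. ∎

### B.3 Proof of Theorem 3

Use $x_i$ and the residuals $t_i=x_i^\top w_0-y_i$ as coordinates, and expand the loss in powers of $w-w_0$. Its linear coefficient is $\Phi_1(h)=\sum_i\rho'(t_i)x_i$. The condition $w_h=w_0$ reads

$$\Phi_1(h)=v,\qquad v=-\nabla R(w_0)\ne0.$$

**Lower bound.** By Lemma 5, choose a point of rank $\mu$ with $\Phi_1\ne0$. Apply one invertible matrix to all the $x_i$, keeping the $t_i$ fixed, so that $\Phi_1=v$. This transforms $\Phi$ by a linear automorphism and preserves its rank.

Some $\rho'(t_i)$ is nonzero, so $\Phi_1$ is a submersion at this point. Its level set is locally a manifold of codimension $d$, on which $\Phi$ has rank at least $\mu-d$. Hence $\Phi$ is injective on a submanifold of dimension $\mu-d$.

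**Upper bound.** Omitting the linear coefficients leaves $r-d$ coordinates, which settles $D=1$. For $D\ge2$, it remains to inject the family continuously into $\mathbb R^{N(d+1)-d}$.

The polynomial $\rho'$ is strictly increasing and has a zero $t_*$. Put $a=(t_i-t_*)_i$ and $\sigma=(\rho'(t_i))_i$. Since $v\ne0$, we have $\sigma\ne0$, and therefore $a^\top\sigma>0$. Let $\vartheta=a/|a|$. The $j$th feature column $\xi_j\in\mathbb R^N$ satisfies $\sigma^\top\xi_j=v_j$. It is thus determined by $a$ and its orthogonal projection $\xi_j^\perp$ onto $\vartheta^\perp$.

Set $c_0=\log|a|$, and define successively

$$(c_j,b_j)=c_{j-1}\vartheta+\xi_j^\perp\in\mathbb R\times\mathbb R^{N-1},\qquad j=1,\dots,d.$$

Store $(e^{c_d}\vartheta,b_1,\dots,b_d)$, which has $N+(N-1)d$ coordinates. The first block determines $\vartheta$ and $c_d$. Running the recursion backwards recovers every $\xi_j^\perp$ and $c_0$, and hence the history. ∎

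## Appendix C. The collision theorem: complete proof

### C.1 Facts from equivariant K-theory

Let $\Gamma=\mathbb Z/3$. Let $L$ be the complex line on which its generator acts by $\omega$, and let $jL$ be the sum of $j$ copies. Write $K$ for $K^0_\Gamma$, and put

$$\mathcal R=K(\mathrm{pt})=\mathbb Z[L]/(L^3-1),\qquad e=1-L.$$

Evaluation at $L=\omega$ maps $\mathcal R$ onto $\mathbb Z[\omega]$, with kernel $(1+L+L^2)$. Let $v(c)$ be the valuation of $c(\omega)$ at the prime $1-\omega$. Thus $v(e)=1$ and $v(3)=2$.

We use three standard facts (Atiyah, 1967; Segal, 1968; Atiyah and Singer, 1968; Bott, 1969).

**(K1) Thom isomorphism.** Let $V$ be a complex $\Gamma$-bundle over a compact space $T$, with disc and sphere bundles $\mathbb DV$ and $\mathbb SV$. Then $K(\mathbb DV,\mathbb SV)$ is free over $K(T)$ on a natural class $U_V$. The restriction of $U_V$ to the zero section is the Euler class. It equals $e^j$ for $V=jL$, and vanishes if $V$ has a nowhere-zero equivariant section. For the unit sphere $S$ of $\ell L$, the exact sequence of the pair gives

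$$K(S)=\mathcal R/(e^\ell),\qquad K_\Gamma^{-1}(S)\cong\mathbb Z\cdot(1+L+L^2).$$

In particular, $e$ annihilates the second group.

**(K2) The fourth Adams operation.** The operation $\psi=\psi^4$ is natural, additive and multiplicative. It is the identity on $\mathcal R$, and multiplies the Bott generator of a $2s$-cell by $4^s$. Moreover $\psi(U_V)=\theta(V)U_V$, where $\theta$ is natural, takes direct sums to products, and equals $1+\chi+\chi^2+\chi^3$ on a line bundle $\chi$. Consequently, if a representation $V$ has $j$ trivial summands, then

$$\theta(V)(\omega)=4^j.\tag{3}$$

**(K3) Pushforward.** Let $M$ be a closed manifold with a smooth $\Gamma$-action and an invariant almost complex structure. Let $o$ be a fixed point with $T_oM=\kappa L$. There are an $\mathcal R$-linear pushforward $\int_M:K(M\times S)\to K(S)$ and a point class $\eta\in K(M)$ such that

$$\int_M\eta x=x|_{\{o\}\times S},\qquad \eta|_o=\text{a unit times }e^\kappa.$$

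### C.2 Parameters

Put

$$n=d+p,\quad \kappa=\binom N2,\quad J=\bigl\lfloor2\kappa+3+2\log_3(nN/2)\bigr\rfloor,\quad \ell=N^2+\kappa+J.$$

Since $n\le2d$,

$$3N+2\ell-2\le5N^2+4+4\log_3(dN)\le d.\tag{4}$$

For the last inequality, use $5N^2\le d/2$ and $dN\le d^{3/2}/\sqrt{10}$. The function $d/2-4-4\log_3(d^{3/2}/\sqrt{10})$ equals $16-4\log_380>0$ at $d=40$, and it increases for $d\ge40$.

Suppose that $f$ has no collision of the stated kind. Padding with zeros, we may assume $m=q+Nn-1$.

### C.3 A compact family of test triples

Let $G=SO(N)$, with Lie algebra $\mathfrak g$, and let $S$ be the unit sphere of $\ell L$. Indices $i$ are taken modulo $3$. An element $k\in G$ and the generator of $\Gamma$ act on $G^3\times S$ by

$$((g_i),z)\mapsto((g_ik^{-1}),z),\qquad ((g_i),z)\mapsto((g_{i-1}),\omega z),$$

respectively. These actions commute. Put

$$M=G^3/G,\qquad T=M\times S,\qquad o=[I,I,I]\in M.$$

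Let $\gamma$ and $\mathfrak a$ be the real $\Gamma$-bundles over $M$ associated with the standard and adjoint representations of $G$. We use the same names for their pullbacks to $T$. Tensor products of real bundles with $L$ are over $\mathbb R$.

Write tangent vectors of $G^3$ as $(g_iA_i)$ with $A_i\in\mathfrak g$. The directions along the $G$-orbits are those with $A_0=A_1=A_2$. The map $(A_i)\mapsto\sum_i\omega^iA_i$ therefore identifies the tangent bundle of $M$ with $\mathfrak a\otimes L$. So $M$ has an invariant almost complex structure, and $T_oM=\kappa L$.

**The base history.** For $\xi\in\mathbb R^N$, define

$$\widetilde B^\top\xi=\Bigl(\sum_ig_i\xi,\ \ \bar z*\sum_i\omega^ig_i\xi\Bigr)\in\mathbb R^N\oplus\mathbb C^{\ell+N-1},$$

where $*$ multiplies vectors as coefficient lists of polynomials. By (4), the target fits into $\mathbb R^d$. Pad with zeros to obtain $\widetilde B\in\mathbb R^{N\times n}$ with zero label columns.

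The map $\widetilde B^\top$ is injective. If its second component vanishes, then $\sum_i\omega^ig_i\xi=0$, because $z\ne0$. The three real vectors $g_i\xi$ are then equal, and the first component vanishes only if $\xi=0$.

Set $B=(\widetilde B\widetilde B^\top)^{-1/2}\widetilde B$. Then $BB^\top=I$. The matrix $B$ is invariant under $\Gamma$, and $k\in G$ changes it to $kB$. At $(g_i)=(I,I,I)$ it equals $[I\;0]$ for every $z$.

**The perturbations.** Let

$$H_B=\{V\in\mathbb R^{N\times n}:VB^\top\text{ is symmetric}\}.$$

Since $\mathbb R^{N\times n}=H_B\oplus\mathfrak gB$, these spaces descend to a $\Gamma$-bundle $H$ over $T$ with $H\oplus\mathfrak a\cong\gamma^{\oplus n}$.

Let $\nu$ be the bundle of triples $(u_i,V_i)\in\mathbb R^q\oplus H_B$ with sum zero, on which $\Gamma$ also shifts the indices. Summing with weights $\omega^i$ identifies $\nu$ with $(\mathbb R^q\oplus H)\otimes L$. Its complex rank is $q+Nn-\kappa$, and

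$$\nu\oplus(\mathfrak a\otimes L)\cong(\mathbb R^q\oplus\gamma^{\oplus n})\otimes L.\tag{5}$$

Define $\mathbb D\nu$ by $\max_i\max\{|u_i|,\|V_i\|\}\le1/4$, and $\mathbb S\nu$ by equality. Radial rescaling identifies these equivariantly with the usual disc and sphere bundles.

Each point of $\mathbb D\nu$ gives three well-defined inputs

$$(u_i,Z_i),\qquad Z_i=g_i(B+V_i)\in\mathcal Z.$$

**Lemma 6.** *The equivariant map $\zeta=\sum_i\omega^if(u_i,Z_i):\mathbb D\nu\to mL$ has no zero on $\mathbb S\nu$.*

*Proof.* At a zero, the three values of $f$ coincide. The perturbations sum to zero, so $3V_i=\sum_j(V_i-V_j)$, and likewise for $u_i$. On $\mathbb S\nu$, some pair therefore has $|u_i-u_j|\ge3/8$ or $\|V_i-V_j\|\ge3/8$. The first alternative is a forbidden collision.

In the second, put $\Delta=V_i-V_j$ and $\Sigma=\Delta B^\top$, which is symmetric. Then

$$B(Z_i^\top Z_i-Z_j^\top Z_j)=\Delta+\Sigma B+B(V_i^\top\Delta+\Delta^\top V_j).$$

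The last term has norm at most $\|\Delta\|/2$. Also

$$(\Delta+\Sigma B)(\Delta+\Sigma B)^\top=\Delta\Delta^\top+3\Sigma^2,$$

so $\|\Delta+\Sigma B\|\ge\|\Delta\|$. Because $B$ has zero label columns, $BZ^\top Z$ is the feature block of $B$ multiplied by $E(Z)$. Hence $\|E(Z_i)-E(Z_j)\|\ge\|\Delta\|/2\ge3/16$, again a forbidden collision. ∎

### C.4 The class defined by the encoder

After rescaling, $\zeta$ is a map of pairs $(\mathbb D\nu,\mathbb S\nu)\to(\mathbb D(mL),\mathbb S(mL))$. Define $\tau\in K(T)$ by

$$\zeta^*U_{mL}=\tau U_\nu.$$

Applying $\psi$ gives $\psi(\tau)\theta(\nu)=\tau\theta(mL)$. Multiply by $\theta(\mathfrak a\otimes L)$ and use (5) to obtain

$$\alpha\psi(\tau)=\beta\tau,\tag{6}$$

where

$$\alpha=\theta\bigl((\mathbb R^q\oplus\gamma^{\oplus n})\otimes L\bigr),\qquad \beta=\theta\bigl((\mathbb R^m\oplus\mathfrak a)\otimes L\bigr).$$

Both $\alpha$ and $\beta$ are pulled back from $M$.

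Over $\{o\}\times S$, the map $\zeta$ does not depend on $z$. It comes from one equivariant map on the disc of $(q+Nn-\kappa)L$, which sends the origin to zero. So $\tau|_{\{o\}\times S}$ is the image of an element $\tau_o\in\mathcal R$, and restriction to the origin gives $e^m=\tau_oe^{q+Nn-\kappa}$. Thus

$$v(\tau_o)=\kappa-1.\tag{7}$$

### C.5 The other fixed points

Consider the equivariant map

$$\Xi:M\to N^2L,\qquad \Xi[g_0,g_1,g_2]=\sum_i\omega^ig_ig_{i-1}^{-1}.$$

It vanishes exactly when the three matrices $g_ig_{i-1}^{-1}$ agree, that is, at the points $[I,k,k^2]$ with $k^3=I$. These points are fixed by $\Gamma$, and equivariance forces $\Xi$ to vanish at every fixed point. The zero set of $\Xi$ is therefore the fixed set $F$.

Write $F=\bigsqcup_{0\le a\le N/2}F_a$, where $a$ is the multiplicity of $\omega$ as an eigenvalue of $k$. Then $F_0=\{o\}$, and each $F_a$ is an $O(N)$-conjugacy class.

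At $[I,k,k^2]$, the generator of $\Gamma$ acts on $\gamma$ by $k^{-1}$ and on $\mathfrak a$ by $\operatorname{Ad}(k^{-1})$. On $\mathfrak g\otimes\mathbb C=\Lambda^2\mathbb C^N$, each of $\omega$ and $\bar\omega$ has multiplicity

$$b=a(N-2a)+\binom a2.$$

So $F_a$ is a closed manifold of dimension $2b\le\kappa$, and $b<na$ when $a\ge1$. By (3), the values $\alpha_a,\beta_a\in\mathcal R$ of $\alpha,\beta$ at any point of $F_a$ satisfy

$$\alpha_a(\omega)=4^{na},\qquad\beta_a(\omega)=4^b.$$

**Lemma 7.** *For $a\ge1$, the class $e^J\tau$ vanishes on $F_a\times S$.*

*Proof.* Triangulate $F_a$, with skeleta $F^{(j)}$ and $F^{(-1)}=\varnothing$. The operator $\Lambda x=\alpha\psi(x)-\beta x$ is $\mathcal R$-linear. It acts compatibly on the absolute and relative K-groups of the spaces $F^{(j)}\times S$. Define

$$c_j=\begin{cases}4^s\alpha_a-\beta_a,&j=2s,\\ e,&j\text{ odd}.\end{cases}$$

We claim that if $\Lambda x=0$ and $x$ vanishes on $F^{(j-1)}\times S$, then $c_jx$ vanishes on $F^{(j)}\times S$.

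By exactness, the restriction of $x$ to $F^{(j)}\times S$ is the image of some

$$y\in K\bigl(F^{(j)}\times S,\ F^{(j-1)}\times S\bigr)=\bigoplus_{j\text{-cells}}K_\Gamma^{-j}(S).$$

For odd $j$, (K1) gives $ey=0$. For $j=2s$, each summand is $\mathcal R/(e^\ell)$ times a Bott generator. On it, $\psi$ acts by $4^s$, while $\alpha$ and $\beta$ act by $\alpha_a$ and $\beta_a$. Hence $c_jy=\Lambda y$, whose image is the restriction of $\Lambda x=0$. This proves the claim.

By (6) and $\mathcal R$-linearity, we may apply the claim successively to $\tau$, $c_0\tau$, $c_1c_0\tau$, and so on. It follows that $c=\prod_{j=0}^{2b}c_j$ annihilates $\tau$ on $F_a\times S$.

We now bound $v(c)$. Let $v_3$ be the $3$-adic valuation of integers. We have

$$c_{2s}(\omega)=4^b(4^{na-b+s}-1),\qquad v_3(4^t-1)=1+v_3(t)\quad(t\ge1).$$

The formulas of Legendre and Kummer give

$$\sum_{s=0}^bv_3(na-b+s)=v_3\bigl((b+1)!\bigr)+v_3\binom{na}{b+1}\le\frac b2+\log_3(na).$$

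There are $b$ odd indices and $b+1$ even ones, so

$$v(c)\le b+2(b+1)+b+2\log_3(na)\le2\kappa+2+2\log_3(nN/2).$$

Since $v(c)$ is an integer, $v(c)+1\le J$.

Finally, $c(\omega)/(1-\omega)^{v(c)}$ is invertible modulo $(1-\omega)^\ell$. Hence some $c'\in\mathcal R$ satisfies

$$c'c\equiv e^{v(c)}\pmod{(1+L+L^2,\ e^\ell)}.$$

Multiplying by $e$ gives $ec'c\equiv e^{v(c)+1}$ modulo $e^\ell$. Since $e^\ell$ vanishes on $F_a\times S$, the element $e^{v(c)+1}$ annihilates $\tau$ there. ∎

### C.6 The contradiction

Let $\eta$ be the point class of (K3), and put $\delta=\eta|_o\in\mathcal R$, so that $v(\delta)=\kappa$. The class

$$x=e^J(\delta-\eta)\tau$$

vanishes on $\{o\}\times S$ by the definition of $\delta$, and on the rest of $F\times S$ by Lemma 7. It therefore vanishes on $\mathcal U\times S$, where $\mathcal U$ is a closed invariant tubular neighborhood of $F$.

On the closure of $M\setminus\mathcal U$, the map $\Xi$ is a nowhere-zero section of $N^2L$, so $e^{N^2}$ vanishes there. Thus $x$ and $e^{N^2}$ lift to relative classes for two closed subsets covering $T$. Their product comes from $K(T,T)=0$, and so $e^{N^2}x=0$.

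Apply $\int_M$, and choose a lift $\sigma\in\mathcal R$ of $\int_M\tau$. By (K3),

$$e^{N^2+J}(\delta\sigma-\tau_o)\in(e^\ell).$$

The left side must have valuation at least $\ell$. But $v(\delta\sigma)\ge\kappa$, while $v(\tau_o)=\kappa-1$ by (7). Its valuation is therefore exactly

$$N^2+J+\kappa-1=\ell-1.$$

This contradiction proves Theorem 4. ∎
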